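\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A short convergence proof for the Sinhmar--Srikant synchronization algorithm under constant measurement bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a control law of Sinhmar and Srikant for leader-follower networks of Euler--Lagrange agents whose position measurements carry an unknown constant bias. We keep their hypotheses: an undirected network, bounded inertia, Coriolis and gravity terms, the skew symmetry property, and switching gains that dominate these bounds. The position gain must be positive. We give a short proof of their theorem that the relative velocities and the bias-compensated positions tend to zero exponentially. A classical reaching argument shows that the sliding variable vanishes after an explicit finite time, and from then on the motion is a single exponential. The proof needs no spectral property of the graph, and it covers every Filippov solution.
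\end{abstract}

\section{Introduction}

Spacecraft flying in formation steer by measurements of relative position, and a constant offset in these measurements cannot be removed by raising the feedback gain. The relative motion has Euler--Lagrange form \cite{model}, so the problem belongs to the coordination theory of Lagrangian networks \cite{ren}. For exact measurements, Ye, Anderson and Yu \cite{ye} obtain semi-global exponential leader tracking with a model independent law containing a signum term. Consensus of double integrators with biased measurements is studied in \cite{sukumar} on directed graphs and in \cite{sinha} on time-varying undirected graphs. Conditions under which the biases themselves can be recovered are given in \cite{shi}.

For Euler--Lagrange agents, Sinhmar and Srikant \cite{ss} combine a linear consensus term, a signum term and a bias estimator. Their Theorem~1 asserts exponential convergence of the velocities and the compensated positions, and theirs is the only proof of it known to us. It invokes positive definiteness of the leader-follower Laplacian, derives exponential decay of a sliding variable $s$ from the least eigenvalue, and then solves the equation $s=0$ by Laplace transform. Two steps are left unexplained. The derivative of the inertia matrix is dropped from the Lyapunov computation, and the limit $s\to0$ is used as the identity $s=0$.

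Which part of the control is responsible for convergence? The proof in \cite{ss} keeps the dissipation from the consensus term and discards the surplus from the signum term. We do the opposite. Under the assumptions and gain conditions of \cite{ss}, with a positive position gain, this surplus makes $s$ exactly zero after a finite time. Hence no eigenvalue bound and no transform is needed, and there is no residual $s$ whose effect must be estimated. The inertia term is settled by observing that the assumptions force the inertia to be constant.

The quadratic form below and the estimate of the model terms come from \cite{ss}. The reaching argument is classical in sliding mode control; see \cite{utkin} and \cite[Chapter~7]{slotine}. Both are written out in full. Our contribution is to notice that these two ingredients, with the observation on the inertia, give the whole theorem.

\section{Preliminaries}

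This section fixes notation and records the two elementary inequalities used in the proof.

\subsection{Mathematical Notations}

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm. A vector without an agent index is the stack of the corresponding vectors of all followers. For $x\in\R^p$, let $\Sgn(x)$ be the set of $\sigma\in[-1,1]^p$ with $\sigma_k=\sgn(x_k)$ whenever $x_k\ne0$. This set contains the usual componentwise signum of $x$, and
\begin{equation}\label{sign}
x^T\sigma=\sum_{k=1}^p|x_k|\ge\norm{x}\qquad\text{for all }\sigma\in\Sgn(x).
\end{equation}

\subsection{Graph Theory}

The leader is node $0$ and the followers are nodes $1,\dots,n$. The weight $a_{ij}\ge0$ is positive when follower $i$ receives information from node $j$. Assumptions are numbered as in \cite{ss}.

\begin{assumption}\label{a1}
The follower graph is undirected, that is, $a_{ij}=a_{ji}$ for $i,j\ge1$, and each follower can be reached from the leader.
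\end{assumption}

\begin{assumption}\label{a2}
Each follower shares with its neighbors its measured position relative to the leader and its bias estimate.
\end{assumption}

Let $s_1,\dots,s_n\in\R^p$ and $s_0=0$. Pairing the terms $(i,j)$ and $(j,i)$ gives
\begin{equation}\label{graph}
D(s):=\sum_{i=1}^n\sum_{j=0}^n a_{ij}\,s_i^T(s_i-s_j)
=\sum_{i=1}^n a_{i0}\norm{s_i}^2+\frac12\sum_{i,j=1}^n a_{ij}\norm{s_i-s_j}^2\ge0.
\end{equation}

\section{Problem Formulation}

The position $q_i\in\R^p$ of follower $i$ relative to the leader obeys
\begin{equation}\label{el}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i,\qquad i=1,\dots,n.
\end{equation}
As usual, $M_i$ is symmetric, positive definite and continuously differentiable, and $C_i$ and $g_i$ are continuous. The follower measures $\dot q_i$ and $q_i+b_i$, where $b_i$ is an unknown constant of arbitrary size.

\begin{assumption}\label{a3}
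For some positive constants $k_{m_i}$, $k_{c_i}$, $k_g$ and all $(q_i,\dot q_i)$,
\[
\norm{M_i(q_i)}\le k_{m_i},\qquad \norm{C_i(q_i,\dot q_i)}\le k_{c_i},\qquad \norm{g_i(q_i)}\le k_g .
\]
\end{assumption}

\begin{assumption}\label{a4}
For all $(q_i,\dot q_i)$, the matrix $\dot M_i-2C_i$ is skew symmetric.
\end{assumption}

\begin{lemma}\label{const}
Under Assumptions \ref{a3} and \ref{a4}, each $M_i$ is constant.
\end{lemma}

\begin{proof}
Skew symmetry gives $\dot M_i=C_i+C_i^T$, so $\lVert\dot M_i\rVert\le2k_{c_i}$ for all $(q_i,\dot q_i)$. For fixed $q_i$, the matrix $\dot M_i$ is linear in $\dot q_i$, and a linear map with bounded range is zero.
\end{proof}

\section{Control Law Design}

Let $\hat b_i$ be the estimate of $b_i$, and put
\begin{equation}\label{s}
\tilde b_i=b_i-\hat b_i,\qquad \tilde q_i=q_i+\tilde b_i,\qquad s_i=\dot q_i+\lambda\tilde q_i,\qquad s_0=0 .
\end{equation}
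The control and adaptation laws of \cite{ss} are
\begin{align}
\tau_i&=-\alpha\sum_{j=0}^n a_{ij}(s_i-s_j)-\bigl(\beta_i+\gamma_i\norm{\dot q_i}\bigr)\sigma_i,\qquad \sigma_i\in\Sgn(s_i),\label{tau}\\
\dot{\hat b}_i&=-\dot q_i.\label{adapt}
\end{align}
The gains satisfy
\begin{equation}\label{gains}
\alpha\ge0,\qquad\lambda>0,\qquad\beta_i>k_g,\qquad\gamma_i\ge k_{c_i}+2\lambda k_{m_i}.
\end{equation}
In \cite{ss} the last two conditions are imposed during the proof, both with strict inequality, and $\lambda>0$ is used tacitly. Section~\ref{examples} shows why gain conditions must be part of the statement.

A \emph{solution} is a locally absolutely continuous triple $(q,\dot q,\hat b)$ that satisfies \eqref{el}--\eqref{adapt} almost everywhere, for some choice of the $\sigma_i(t)$. This includes all classical and all Filippov solutions. By Lemma~\ref{const} and Assumption~\ref{a3}, the closed loop is a differential inclusion whose right-hand side is upper semicontinuous, has nonempty compact convex values, and grows at most linearly. Such an inclusion has a solution from every initial state, and each solution extends to $[0,\infty)$ \cite[\S7]{filippov}.

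\begin{theorem}\label{main}
Let the network \eqref{el} satisfy Assumptions \ref{a1}--\ref{a4}, and apply \eqref{s}--\eqref{adapt} with gains \eqref{gains}. Then along every solution $\dot q$ and $q+\tilde b$ tend to zero exponentially. More precisely, let $k_m=\max_ik_{m_i}$, $\delta=\min_i\beta_i-k_g$ and $T=k_m\norm{s(0)}/\delta$. Then
\begin{equation}\label{result}
\tilde q(t)=e^{-2\lambda(t-T)}\,\tilde q(T),\qquad \dot q(t)=-\lambda\tilde q(t)\qquad\text{for all }t\ge T.
\end{equation}
Moreover, $q$ and $-\tilde b$ both converge to $\frac12\bigl(q(0)-\tilde b(0)\bigr)$.
\end{theorem}

\begin{proof}
By \eqref{adapt} we have $\dot{\tilde q}=2\dot q$, so $\dot s=\ddot q+2\lambda\dot q$ and \eqref{el} becomes
\[
M_i\dot s_i=\tau_i+d_i,\qquad d_i=(2\lambda M_i-C_i)\dot q_i-g_i .
\]
Assumption~\ref{a3} and \eqref{gains} give $\norm{d_i}\le\beta_i+\gamma_i\norm{\dot q_i}-\delta$. Thus the switching gain in \eqref{tau} exceeds $\norm{d_i}$ by at least $\delta$. Let $W=\bigl(\sum_is_i^TM_is_i\bigr)^{1/2}$, so that $W\le\sqrt{k_m}\norm{s}$. Since the $M_i$ are constant, \eqref{sign} and \eqref{graph} yield, almost everywhere,
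\begin{equation}\label{key}
\frac12\frac{d}{dt}W^2=\sum_{i=1}^n s_i^T(\tau_i+d_i)\le-\alpha D(s)-\delta\sum_{i=1}^n\norm{s_i}\le-\frac{\delta}{\sqrt{k_m}}\,W .
\end{equation}
Hence $W$ never increases, and $\dot W\le-\delta/\sqrt{k_m}$ almost everywhere while $W>0$. As $W(0)\le\sqrt{k_m}\norm{s(0)}$, it follows that $W=0$, and so $s=0$, for all $t\ge T$.

For these $t$ we have $\dot q=-\lambda\tilde q$ and therefore $\dot{\tilde q}=-2\lambda\tilde q$, which gives \eqref{result}. Finally, $q-\tilde b$ is constant by \eqref{adapt} and $q+\tilde b\to0$, which gives the two limits.
\end{proof}

The proof uses only the symmetry part of Assumption~\ref{a1}, and Assumption~\ref{a2} concerns implementation alone. The following two remarks are complements and are not needed for the theorem.

\begin{remark}[Uniform constants]\label{uniform}
For $\alpha>0$, the discarded term gives a bound that is linear in the initial state. If $D(s)=0$, then \eqref{graph} forces $s_i=0$ along every path from the leader. So $D(s)\ge h\norm{s}^2$ for some $h>0$. Take $0<\rho<2\lambda$ with $\rho\le\alpha h/k_m$, and put $\kappa^2=k_m\max_i\lVert M_i^{-1}\rVert$. Then \eqref{key} gives $\norm{s(t)}\le\kappa\norm{s(0)}e^{-\rho t}$. Variation of constants in $\dot{\tilde q}=-2\lambda\tilde q+2s$ now yields
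\[
\norm{\tilde q(t)}\le\Bigl(\norm{\tilde q(0)}+\frac{2\kappa\norm{s(0)}}{2\lambda-\rho}\Bigr)e^{-\rho t},\qquad t\ge0,
\]
and $\dot q=s-\lambda\tilde q$ obeys a bound of the same form.
\end{remark}

\begin{remark}[Bounds along one motion]
Suppose that Assumptions \ref{a3} and \ref{a4} are known only along a given solution on $[0,\infty)$, and allow $C_i$ and $g_i$ to depend on time. If the $M_i$ are constant, the proof applies unchanged to that solution. This covers the relative orbital model of \cite{model,ss}, where $M_i=m_iI_3$ but $g_i$ is not globally bounded, for every motion along which the bounds hold. If the $M_i$ vary, the derivative in \eqref{key} acquires the term
\[
\frac12\sum_is_i^T\dot M_is_i=\sum_is_i^TC_is_i\le\bigl(\max_ik_{c_i}\bigr)\norm{s}^2 .
\]
Under the additional condition $\alpha h\ge\max_ik_{c_i}$, with $h$ as in Remark~\ref{uniform}, this term is absorbed by $-\alpha D(s)$, and the conclusions hold for that solution with the same $T$.
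\end{remark}

\section{Examples}\label{examples}

Simulations of the control law can be found in \cite{ss}. We add two exact solutions which show that nonnegative gains alone do not ensure convergence. Take $n=p=1$, $M_1=1$, $C_1=0$ and $\alpha=a_{10}=1$.

First let $\lambda=0$ and $g_1=0$. A follower at rest has $s_1=0$, and with $\sigma_1=0$ it stays at rest whatever the value of $\tilde q_1$.

Next let $\lambda>0$, $g_1\equiv k_g$ and $0\le\beta_1<k_g$. A follower at rest with $\lambda\tilde q_1=\beta_1-k_g$ has $s_1<0$ and $\tau_1=-s_1+\beta_1=k_g$. It therefore stays at rest with $\tilde q_1\ne0$.

\section{Conclusion}

Under Assumptions \ref{a1}--\ref{a4} and the gain conditions \eqref{gains}, the theorem of Sinhmar and Srikant follows from the single inequality \eqref{key}. The signum term brings the network to the surface $s=0$ by time $T$, and on this surface the errors decay at rate $2\lambda$. Neither $T$ nor this rate depends on the graph or on the consensus gain. The final position offset is fixed by the conserved quantity $q-\tilde b$, so reducing it calls for a better initial estimate or a different adaptation law.

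\end{document}
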